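# A short proof of the Fu–Wan existence theorem for generalized vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Wan proved that a vector equilibrium problem with a moving cone and a compact-valued mapping is solvable under pseudomonotonicity, concavity, semicontinuity and coercivity conditions. We give a three-step proof of their theorem under its original hypotheses. The proof uses no dual problem, no nets, and no fixed point or KKM theorem. Apart from elementary topology it needs only Sperner's lemma, whose proof is included. The same argument gives their theorem without monotonicity, in which the data are upper semicontinuous and compact valued, and removes its Hausdorff assumption.

**Key Words:** Vector equilibrium problem, moving cone, set-valued mapping, pseudomonotonicity, Sperner's lemma

## 1 Introduction

Given a real function $g$ on $K\times K$, the scalar equilibrium problem [5] asks for a point $y\in K$ with $g(x,y)\le 0$ for every $x\in K$. In its vector versions the inequality is expressed through a cone, which may vary with $y$.

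The following data are fixed for the whole paper. The spaces $X,Y,Z$ are real topological vector spaces, not necessarily Hausdorff. The set $K\subset X$ is nonempty and convex, and $D\subset Y$ is nonempty. For each $y\in K$, $C(y)\ne Z$ is a closed convex cone in $Z$ with apex $0$ and nonempty interior. The mapping $T:K\rightrightarrows D$ has nonempty values, and $f:K\times K\times D\rightrightarrows Z$ has nonempty compact values. We study the problem called (GVEP 1) by Fu and Wan [10]:

(GVEP) Find $y\in K$ such that $\forall x\in K$, $\exists v\in T(y)$, $f(x,y,v)\not\subset\operatorname{int}C(y)$.

As noted in [10], problems of this form include the following.

(1) When $f$ does not depend on its third argument, one obtains the set-valued equilibrium problem of Konnov and Yao [14].

(2) When $D$ consists of continuous linear operators and $f(x,y,t)=\{t(y-x)\}$, one obtains the vector variational inequality of [13].

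(3) Replacing $y-x$ by $\eta(x,y)$, and possibly $t$ by an operator $\theta(y,t)$, leads to the variational-like inequalities of [8] and [3].

The main result of [10], its Theorem 3, solves (GVEP) under pseudomonotonicity. The proof there introduces two auxiliary set-valued mappings and checks the five hypotheses of a fixed point theorem of Chowdhury and Tan [6], one of them by means of nets. This solves a dual problem, and a separate lemma then leads back to (GVEP). The non-monotone case [10, Theorem 5] is treated by a different argument, based on Fan's lemma [9]. Related results likewise rest on Fan–Browder type theorems [1] or on dual problems [2, 7].

Our aim is to prove these two theorems without that apparatus. If there were no solution, $K$ would be covered by finitely many open sets, on each of which a single point $x$ witnesses the failure of (GVEP). Such a cover yields a Sperner colouring with no fully coloured cell, which is impossible.

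The individual ideas are classical. Moving along a segment to exploit hemicontinuity goes back to Minty [15]. The closest precedent we know is Tarafdar's direct proof [17] for monotone hemicontinuous variational inequalities on compact convex sets. It uses an open cover of this kind together with a fixed point theorem, and the covering condition is now called the local intersection property (see [4]). The colouring is that of Knaster, Kuratowski and Mazurkiewicz [12]. What we contribute is their combination into one short argument for (GVEP), in which the coercivity condition merely supplies one more member of the cover.

## 2 Preliminaries

We first introduce a notation and state the hypotheses of [10] in terms of it.

**Definition 1.** For $x,y\in K$ and $t\in D$, write $x\succ_t y$ if $f(x,y,t)\subset\operatorname{int}C(y)$. Write $x\succ y$ if $x\succ_t y$ for every $t\in T(y)$.

Thus $y$ solves (GVEP) exactly when there is no $x\in K$ with $x\succ y$.

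**Definition 2.** A set-valued mapping $\Phi$ between topological spaces is *upper semicontinuous* at $e$ if every open set containing $\Phi(e)$ contains $\Phi(e')$ for all $e'$ near $e$. It is *closed* if its graph is closed.

**Definition 3** ([10]). The mapping $f$ is called

(i) *$C_y$-pseudomonotone with respect to $T$* if, for all $x,y\in K$ and $u\in T(x)$, $x\succ_u y$ implies $x\succ y$ (this is the contrapositive of the wording in [10]);

(ii) *u-hemicontinuous with respect to $T$* if, for all $x,y\in K$, the mapping $\alpha\mapsto f(x,y,T(y+\alpha(x-y)))$ on $[0,1]$ is upper semicontinuous at $0$, where $f(x,y,S):=\bigcup_{t\in S}f(x,y,t)$;

(iii) *$C_y$-concave in $x$* if, for all $x,x',y\in K$, $t\in D$ and $\alpha\in[0,1]$,
$$f(\alpha x+(1-\alpha)x',y,t)\subset\alpha f(x,y,t)+(1-\alpha)f(x',y,t)+C(y).$$

Since $C(y)$ is a convex cone different from $Z$, we have $0\notin\operatorname{int}C(y)$ and $\alpha\operatorname{int}C(y)+C(y)\subset\operatorname{int}C(y)$ for $\alpha>0$. Hence, for $0<\alpha\le1$, $C_y$-concavity gives
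$$x\succ_t y\ \text{ and }\ f(x',y,t)\subset C(y)\quad\Longrightarrow\quad\alpha x+(1-\alpha)x'\succ_t y.\tag{1}$$

The next statement is the usual tube lemma.

**Lemma 1.** *Let $E,F$ be topological spaces, $G\subset E\times F$ an open set, and $\Phi:E\rightrightarrows F$ upper semicontinuous with compact values. Then $\{e\in E:\{e\}\times\Phi(e)\subset G\}$ is open.*

*Proof.* Let $e$ belong to this set. Cover $\{e\}\times\Phi(e)$ by finitely many open boxes $U_j\times V_j\subset G$ with $e\in U_j$. Every $e'$ near $e$ lies in all the $U_j$ and satisfies $\Phi(e')\subset\bigcup_jV_j$. Hence $\{e'\}\times\Phi(e')\subset G$. □

Let $\Delta_n=\{(\lambda_0,\dots,\lambda_n):\lambda_i\ge0,\ \sum_i\lambda_i=1\}$. The $n$-dimensional simplices of a triangulation of $\Delta_n$ will be called *cells*. We recall Sperner's lemma with its standard proof.

**Theorem 1** (Sperner [16]). *Let each vertex $\lambda$ of a triangulation of $\Delta_n$ be given a colour $i\in\{0,\dots,n\}$ such that $\lambda_i>0$. Then the number of cells carrying all $n+1$ colours is odd.*

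*Proof.* The case $n=0$ is trivial. For $n\ge1$, call an $(n-1)$-simplex of the triangulation a door if it carries the colours $0,\dots,n-1$. A fully coloured cell has one door, and any other cell has none or two. A door belongs to one cell if it lies in the boundary of $\Delta_n$, and to two otherwise. So the fully coloured cells and the boundary doors are equal in number modulo $2$. Colour $i$ does not occur on the face $\lambda_i=0$, so all boundary doors lie in the face $\lambda_n=0$. By induction their number is odd. □

## 3 Existence for (GVEP) with monotonicity

**Theorem 2** (Fu and Wan [10, Theorem 3]). *Let the data be as in Section 1, and suppose that*

(i) *$0\in f(x,x,t)\subset C(x)$ for all $x\in K$, $t\in D$;*

(ii) *$f$ is $C_y$-pseudomonotone with respect to $T$ and $C_y$-concave in $x$;*

(iii) *$f$ is u-hemicontinuous with respect to $T$, and $f(x,\cdot,t)$ is upper semicontinuous for all $x\in K$, $t\in D$;*

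(iv) *the mapping $W:K\rightrightarrows Z$, $W(y)=Z\setminus\operatorname{int}C(y)$, is closed;*

(v) *there are a closed compact set $M\subset K$ and a point $x_0\in M$ such that $x_0\succ z$ for all $z\in K\setminus M$.*

*Then (GVEP) has a solution in $M$.*

*Proof.* Suppose that no point of $M$ is a solution.

*Step 1. Each $y\in M$ has an open neighbourhood $U$ in $K$ and a point $\hat x\in K$ such that $\hat x\succ z$ for all $z\in U$.*

Take $x\succ y$, so that $f(x,y,T(y))\subset\operatorname{int}C(y)$. By u-hemicontinuity, $f(x,y,T(\hat x))\subset\operatorname{int}C(y)$ for some $\hat x=\alpha x+(1-\alpha)y$ with $0<\alpha\le1$. Fix $u\in T(\hat x)$. Then $x\succ_u y$, and (1) with $x'=y$ gives $\hat x\succ_u y$. So $y$ belongs to
$$U:=\{z\in K:\hat x\succ_u z\}.$$
By (iv), the set $G:=\{(z,w)\in K\times Z:w\in\operatorname{int}C(z)\}$ is open. Hence $U$ is open, by Lemma 1 with $\Phi=f(\hat x,\cdot,u)$. By pseudomonotonicity, $\hat x\succ z$ for all $z\in U$.

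*Step 2. There are open sets $U_0,\dots,U_n$ covering $K$ and points $x_0,\dots,x_n\in K$ such that*
$$x_i\succ z\quad\text{for all }z\in U_i.\tag{2}$$

Cover the compact set $M$ by finitely many neighbourhoods $U_1,\dots,U_n$ from Step 1, with corresponding points $x_1,\dots,x_n$. Add $U_0:=K\setminus M$ and the point $x_0$ of (v).

*Step 3. No such cover exists.*

Define the continuous map $p:\Delta_n\to K$ by $p(\lambda)=\sum_i\lambda_ix_i$. By the Lebesgue number lemma, we can triangulate $\Delta_n$ so finely that $p$ maps each cell into one of the sets $U_i$.

Let $\lambda$ be a vertex, and put $y=p(\lambda)$. The set $\{x\in K:x\succ y\}$ is convex by (1). It does not contain $y$, because $T(y)\neq\emptyset$ and $0\in f(y,y,t)$. It therefore omits some $x_i$ with $\lambda_i>0$. Give $\lambda$ such a colour $i$. By (2), $p(\lambda)\notin U_i$.

A cell mapped into $U_i$ thus has no vertex of colour $i$. So no cell carries all the colours, contrary to Theorem 1. □

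The scalarized theorem of [10] follows by changing the cone.

**Corollary 1** ([10, Theorem 4]). *Let $s$ be a nonzero continuous linear functional on $Z$ that is nonnegative on every $C(y)$, and let $H=\{w\in Z:s(w)\ge0\}$. Theorem 2 remains true if the pseudomonotonicity in (ii) is taken relative to the constant cone $H$ instead of $C(y)$.*

*Proof.* The set $H\ne Z$ is a closed convex cone containing every $C(y)$, so $\operatorname{int}C(y)\subset\operatorname{int}H$. Hence conditions (i)–(v) hold with $H$ in place of $C(y)$, condition (iv) being automatic for a constant cone. Theorem 2 gives a solution in $M$ for the cone $H$. By the same inclusion, it solves (GVEP). □

**Remark 1.** Some ingredient of the strength of Sperner's lemma is unavoidable, because Theorem 2 contains Brouwer's theorem. Let $K\subset\mathbb R^m$ be nonempty, compact and convex, and let $h:K\to K$ be continuous. Take $M=K$, $Z=\mathbb R$, $C(y)=[0,\infty)$, $D$ a single point, and
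$$f(x,y,t)=\{\langle h(y)-y,\,x-y\rangle\}.$$
Since $f$ does not depend on $t$, it is pseudomonotone and u-hemicontinuous, and the other hypotheses are clear. Testing a solution $y$ with $x=h(y)$ gives $h(y)=y$. This is the familiar passage from variational inequalities to fixed points; see, for example, [11, Proposition 4.1].

## 4 Existence for (GVEP) without monotonicity

Step 3 used only $C_y$-concavity and the condition $0\in f(y,y,t)$. It therefore also proves the following result, which is [10, Theorem 5] without the assumption that $X$ is Hausdorff.

**Theorem 3.** *Let the data be as in Section 1, and suppose that*

(i) *$0\in f(x,x,t)$ for all $x\in K$, $t\in D$;*

(ii) *$f$ is $C_y$-concave in $x$, and $f(x,\cdot,\cdot)$ is upper semicontinuous on $K\times D$ for each $x\in K$;*

(iii) *$T$ is upper semicontinuous with compact values;*

(iv) *the mapping $W(y)=Z\setminus\operatorname{int}C(y)$ is closed;*

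(v) *there are a compact set $M\subset K$ and a point $x_0\in M$ such that $x_0\succ z$ for all $z\in K\setminus M$.*

*Then (GVEP) has a solution in $M$.*

*Proof.* Fix $x\in K$. By (iv), the set $\{(z,t,w):w\in\operatorname{int}C(z)\}$ is open in $K\times D\times Z$. Lemma 1 with $\Phi=f(x,\cdot,\cdot)$ shows that $\Omega:=\{(z,t):x\succ_t z\}$ is open in $K\times D$. Lemma 1 with $\Phi=T$ then shows that
$$U(x):=\{z\in K:x\succ z\}=\{z\in K:\{z\}\times T(z)\subset\Omega\}$$
is open in $K$.

If $M$ contained no solution, finitely many sets $U(x_1),\dots,U(x_n)$ would cover $M$. Together with $U(x_0)\supset K\setminus M$, they would form an open cover of $K$ satisfying (2). Step 3 of the proof of Theorem 2 rules this out. □
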